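\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\Gam}{Gam}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\ex}{\mathrm{exact}}
\newcommand{\fl}{\mathrm{flat}}
\newcommand{\opt}{\mathrm{opt}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{mainlemma}{Main Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Thompson Sampling with Normal-Gamma Priors:\\ Tight Bayesian Regret for Every Horizon and Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

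\begin{document}
\maketitle

\begin{abstract}
We study Thompson sampling for linear bandits with $K$ independent arms, whose parameter vectors and noise precisions are drawn from normal-gamma priors with shape $\alpha^*$. We show that for every $K$ and every horizon $T$ its Bayesian regret is of order $K^{1/(2\alpha^*)}\min\{T,\,KL/\log K+L^2\}$, where $L=\log(K+T)$, and that no policy has regret of smaller order. We only need $\alpha^*>1/2$, without which the regret is infinite. This improves a bound of Lindenberg and Lindahl, which grows faster than $\sqrt T$ and requires $\alpha^*>5/2$. For $K\to\infty$ we also find leading constants. At polynomial horizons they are step functions of $\log T/\log K$, Thompson sampling exceeds the Bayes optimum by an explicit factor, and a few forced plays of each arm remove the excess.
\end{abstract}

\section{Introduction}
In a Bayesian bandit problem an environment is drawn from a known prior, and a learner then repeatedly chooses one of $K$ actions and receives a noisy reward. The \emph{Bayesian regret} is the expected amount by which the total reward over $T$ rounds falls short of that of the best action. \emph{Thompson sampling} (TS), which goes back to \citet{thompson}, draws an environment from the posterior in each round and plays the action that is best for the draw.

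When the noise variances are unknown, the conjugate model is the \emph{normal-gamma linear bandit} of \citet{ll}. They bound the Bayesian regret of TS for sufficiently large $T$ by
\begin{equation}\label{eq:old}
\mathcal O\Big(\sqrt{KT\,W_0\big(T/K^{1-2\epsilon}\big)}\Big),\qquad 1/\alpha^*<\epsilon<2/5,
\end{equation}
where $W_0$ is Lambert's function and $\alpha^*>5/2$ is the shape of the prior on the precisions. In this model the mean rewards have Student distributions. The best of them therefore grows like a power of $K$, and posterior tails are polynomial as well. Both facts turn out to govern the regret.

Our main contribution is the exact order of the Bayesian regret, jointly in $K$ and $T$. With $L=\log(K+T)$, we prove that TS and the Bayes-optimal policy both have regret of order
\[
K^{1/(2\alpha^*)}\min\Big\{T,\ \frac{KL}{\log K}+L^2\Big\}
\]
for all $K\ge2$, all $T\ge1$ and every $\alpha^*>1/2$. The proof of \eqref{eq:old} concerns a version of TS that starts from one observation of each arm instead of from the true prior. We obtain the same order for that version when $\alpha^*>1$. We then let $K\to\infty$ and compute the leading constants of both versions and of the optimal policy. At polynomial horizons neither version attains the optimal constant, but a simple modification does.

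\subsection{Related Work}
For bounded rewards and arbitrary priors, \citet{russo} bound the Bayesian regret of TS by $\mathcal O(\sqrt{KT\log T})$, and \citet{bubeck} remove the logarithm. \citet{zhu} prove a square-root bound for linear bandits with Gaussian priors and known variance, in which the scale of the prior contributes an additive term. Apart from \citet{ll}, the work closest to ours is that of \citet{saha}, who study TS with the true normal-gamma posterior and state a bound of order $\sqrt{KT}\log T$ for $\alpha^*>1$. We compare with it after Theorem~\ref{thm:main}. Normal rewards with unknown variances are also treated by \citet{honda} and \citet{cowan}, who obtain the optimal asymptotic regret in a fixed environment. Our bounds instead average over environments, including those with tiny gaps or huge variances.

The rate $\log^2T$ for the Bayesian regret is due to \citet{lai}, who found the optimal constant for a fixed number of arms from a one-parameter exponential family; see also \citet{kaufmann}. \citet{atsidakou} prove finite-time $\log^2T$ upper bounds for a confidence bound algorithm with Bernoulli rewards or known variance. They leave open both the extension to TS and finite-time lower bounds, and we provide both for the normal-gamma model. \citet{sellke} show that TS makes at most twice as many mistakes in expectation as any other policy. Their criterion counts suboptimal plays, whereas regret weights each play by its gap.

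Bayesian bandits with many arms are studied by \citet{berry} and \citet{bayati} for means in $[0,1]$, where many arms are nearly optimal and most can be ignored. In our model a few arms are far better than all others, and nearly every arm must be examined. \citet{singhvi} find that TS has a strictly suboptimal leading constant in a different limit, namely for Gaussian contextual bandits whose dimension is proportional to the horizon.

\subsection{Organization}
Section~\ref{sec:problem} defines the model and the two versions of TS, and Section~\ref{sec:main} states the results and the main lemma. Section~\ref{sec:ts} describes the sampling distributions. Section~\ref{sec:dist} bounds gaps and sampling errors under the prior. The regret bounds are proved in Section~\ref{sec:analysis}, and Section~\ref{sec:discussion} lists what remains open. Facts about Student distributions are proved in the appendix.

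\section{Problem Formulation}\label{sec:problem}
\subsection{Normal-Gamma Linear Bandits}
There are $K\ge2$ arms with normalized contexts $a_1,\dots,a_K\in\mathbb R^d$. The environment $\theta=(\theta_k,\tau_k)_{k=1}^K$ consists of independent pairs with
\[
\tau_k\sim\Gam(\alpha^*,\beta^*),\qquad \theta_k\mid\tau_k\sim\mathcal N_d\big(0,(\tau_k\Lambda_k^*)^{-1}\big),
\]
where $\beta^*$ is a rate and $\Lambda_k^*$ is positive definite. Put $\mu_k\coloneqq a_k^{\mathsf T}\theta_k$ and $\sigma_k\coloneqq\tau_k^{-1/2}$. The $i$th play of arm $k$ yields $X_{k,i}=\mu_k+\sigma_k\varepsilon_{k,i}$, where the $\varepsilon_{k,i}$ are independent standard normal variables. We have
\[
\mu_k\mid\sigma_k\sim\mathcal N(0,\sigma_k^2/\lambda_k),\qquad \lambda_k\coloneqq\big(a_k^{\mathsf T}(\Lambda_k^*)^{-1}a_k\big)^{-1},
\]
and we fix an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$ that contains every $\lambda_k$.

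Let $A^*$ be the almost surely unique optimal arm, $\mu^*$ its mean, and $\Delta_k\coloneqq\mu^*-\mu_k$. A policy chooses the action $A_t$ from the history $H_t$ of earlier actions and rewards, possibly at random. Its Bayesian regret is
\[
\Reg(T)\coloneqq\E\sum_{t=1}^T\Delta_{A_t}.
\]
We write $\Reg_\opt(T)$ for the infimum over all policies, which may depend on $T$ and on the prior. The \emph{level} $n_k(t)$ of arm $k$ is the number of its plays before round $t$.

\subsection{Thompson Sampling}
TS keeps a normal-gamma distribution for each arm and updates it by Bayes' rule. In a \emph{sampling round} it draws $(\tilde\theta_k,\tilde\tau_k)$ from these distributions, independently over $k$, and plays the arm with the largest \emph{Q-value} $Q_k(t)\coloneqq a_k^{\mathsf T}\tilde\theta_k$. We consider two initializations.
\begin{itemize}
\item \emph{Exact TS} starts from the true prior.
\item \emph{Flat TS} first plays each arm once. If arm $k$ returns $x$, it is given the normal-gamma distribution with mean $xa_k$, precision matrix $I_d$, shape $1/2$ and rate $1$. This is the version analyzed by \citet[Section~6]{ll}.
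\end{itemize}
Their Bayesian regrets are denoted by $\Reg_\ex(T)$ and $\Reg_\fl(T)$.

\section{Main Result}\label{sec:main}
Throughout the paper we put
\[
\nu\coloneqq2\alpha^*,\qquad M\coloneqq K^{1/\nu},\qquad L\coloneqq\log(K+T),\qquad \bmu\coloneqq\E\mu^*.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha^*,\beta^*,\lambda_-,\lambda_+$ and on any parameter shown as a subscript.

\begin{thm}[Regret Bound]\label{thm:main}
Let $\alpha^*>1/2$. For all $K\ge2$ and $T\ge1$,
\[
cM\min\Big\{T,\frac{KL}{\log K}+L^2\Big\}\le\Reg_\opt(T)\le\Reg_\ex(T)\le CM\min\Big\{T,\frac{KL}{\log K}+L^2\Big\}.
\]
If $\alpha^*>1$, the same bounds hold for $\Reg_\fl(T)$.
\end{thm}

For fixed $K$ this replaces \eqref{eq:old} by $\Theta(\log^2T)$. The condition $\alpha^*>1/2$ cannot be weakened: otherwise $\E(\mu_j-\mu_k)_+=\infty$ for $j\ne k$, and the first round already has infinite regret. We assume $\nu>1$ from now on.

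Our upper bound is $\mathcal O(\sqrt{KT})$, uniformly in $K$, once $T\ge K^{1+1/\alpha^*}$. Some restriction on $T$ is necessary for any bound of the form $\sqrt{KT}$ times logarithms, since the regret at $T=\lceil K/2\rceil$ is of order $K^{1+1/\nu}$. The reason is elementary: at that time half of the arms are untried, and with constant probability one of them beats all tried arms by order $M$. In particular, the bound of \citet[Theorem~2 of the arXiv version]{saha}, which is $\mathcal O(K\log K)$ at this horizon, cannot hold uniformly in $K$ as stated.

Our second theorem identifies leading constants. It involves the number
\begin{equation}\label{eq:omega}
\omega_\nu\coloneqq\sum_{i=0}^\infty\int_0^1\frac{u(1-u)\,(1+iu)^{1/\nu}}{(1+(i-1)u)(1+iu)}\,du .
\end{equation}
Without the factor $(1+iu)^{1/\nu}$ the series telescopes to $1$, so $\omega_\nu>1$.

\begin{thm}[Leading Constants]\label{thm:sharp}
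Fix $\alpha^*>1/2$, $\beta^*$ and $\lambda$, and let $\lambda_k=\lambda$ for all $k$. Let $K\to\infty$ and $\log T/\log K\to\gamma\in(1,\infty]$.
\begin{enumerate}[(i)]
\item If $\gamma<\infty$ and $\nu(\gamma-1)$ is not an integer, put $m\coloneqq\lceil\nu(\gamma-1)\rceil$. Then
\[
\Reg_\opt(T)\sim mK\bmu,\qquad
\Reg_\ex(T)\sim\Big(\omega_\nu+\sum_{n=1}^{m-1}\frac{\nu+n}{\nu+n-1}\Big)K\bmu .
\]
The policy that plays each arm $m$ times and then samples from the true posterior has regret asymptotic to $\Reg_\opt(T)$.
\item If $\gamma<\infty$, $\alpha^*>1$ and $\nu\gamma$ is not an integer, then $\Reg_\fl(T)\sim\lceil\nu\gamma\rceil K\bmu$.
\item If $\gamma=\infty$ and $\log T=o(K/\log K)$, then
\[
\Reg_\ex(T)\sim\Reg_\opt(T)\sim\nu K\bmu\,\frac{\log T}{\log K}.
\]
The same holds for $\Reg_\fl(T)$ if $\alpha^*>1$.
\end{enumerate}
\end{thm}

Here $\bmu$ is asymptotic to an explicit multiple of $M$, given in \eqref{eq:frechet}. The steps have a simple interpretation. After $n$ plays, an ordinary arm has posterior probability about $M^{-(\nu+n)}$ of beating the best arm. One more play costs about $\bmu$, and it is worthwhile if $TM^{-(\nu+n)}$ is large.

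\subsection{Statement of the Main Lemma}
We split the regret of exact TS according to the level of the arm that is played.

\begin{definition}\label{def:levels}
Put $q\coloneqq\nu+1$ and $N\coloneqq\lceil4qL/\log K\rceil$. For $n\ge0$ let
\[
I_{k,n}(t)\coloneqq\one\{A_t=k,\ n_k(t)=n\},\qquad
E_n\coloneqq\E\sum_{k,t}\big(Q_k(t)-\mu_k\big)I_{k,n}(t),
\]
where $t$ runs over the sampling rounds up to $T$.
\end{definition}

\begin{mainlemma}[Regret by Levels]
For exact TS and every $\delta\in(0,1/2)$,
\begin{equation}\label{eq:ml1}
\sum_{n<N}E_n\le\Reg_\ex(T)\le\frac1{1-2\delta}\sum_{n<N}E_n+C_\delta M\big(\sqrt K L+L^2\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:ml2}
0\le E_n\le\frac{\nu+n}{\nu+n-1}K(\bmu+C)\quad(n\ge0),\qquad E_n\le CKT^{1/(\nu+n)}\quad(n\ge1).
\end{equation}
If each arm is played $m$ times before posterior sampling begins, the same bounds hold for the regret of the sampling rounds, and $E_n=0$ for $n<m$.
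\end{mainlemma}

The usual difficulty in analyzing TS is to control the rounds in which the optimal arm is underestimated. The proof of \eqref{eq:ml1} avoids this by exchanging the sample with the true parameter, so that only overestimates of the played arm need to be bounded.

\section{Thompson Sampling with the Normal-Gamma Prior}\label{sec:ts}
Both versions of TS produce Student distributed Q-values. For $\kappa\ge1$ let
\[
f_\kappa(x)\coloneqq b_\kappa(1+x^2)^{-(\kappa+1)/2},\qquad b_\kappa\coloneqq\frac{\Gamma((\kappa+1)/2)}{\sqrt\pi\,\Gamma(\kappa/2)}\asymp\sqrt\kappa .
\]
This is the density of $Z/\sqrt V$ for independent $Z\sim\mathcal N(0,1)$ and $V\sim\chi^2_\kappa$. We write $\bar F_\kappa$ for its upper tail.

Let $(\lambda_k',\nu',\beta')$ equal $(\lambda_k,\nu,\beta^*)$ for exact TS and $(0,0,1)$ for flat TS. Put $\nu_n\coloneqq\nu'+n$ and
\[
\hmu_{k,n}\coloneqq\frac{\sum_{i\le n}X_{k,i}}{\lambda_k'+n},\qquad
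s_{k,n}^2\coloneqq\frac{2\beta'+\min_y\big\{\lambda_k'y^2+\sum_{i\le n}(X_{k,i}-y)^2\big\}}{\lambda_k'+n},
\]
where $n\ge1$ in the flat case. Let $S_{k,n}\coloneqq\min_y\sum_{i\le n}(X_{k,i}-y)^2$. Given $\sigma_k$, and for $n\ge1$, this variable has the law $\sigma_k^2\chi^2_{n-1}$ and is independent of $(\mu_k,\hmu_{k,n})$. We measure the size of an arm by
\[
\rho_k\coloneqq1+\sigma_k+|\mu_k| .
\]

\begin{lemma}\label{lem:q}
Given the history, the Q-value of arm $k$ at level $n$ is distributed as $\hmu_{k,n}+s_{k,n}W$, where $W$ has density $f_{\nu_n}$. Furthermore $\E|\hmu_{k,n}|+\E s_{k,n}\le C$, and the variables $1/s_{k,n}$ are tight uniformly in $k$, $n$ and $K$.
\end{lemma}

\begin{proof}
The likelihood depends on $\theta_k$ only through $\mu_k$. Hence the true posterior density of $(\mu_k,\tau_k)$ is proportional to
\[
\tau^{(\nu+n-1)/2}\exp\Big(-\frac\tau2(\lambda_k+n)\big[s_{k,n}^2+(\mu-\hmu_{k,n})^2\big]\Big),
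\]
and integrating out $\tau$ gives the first claim for exact TS. For flat TS the updates give $\tilde\tau_k\sim\Gam(n/2,1+S_{k,n}/2)$ and $Q_k\mid\tilde\tau_k\sim\mathcal N(\hmu_{k,n},1/(n\tilde\tau_k))$ \citep[Lemmas~4.2 and~6.1]{ll}, which is the stated law.

For $n\ge1$, the formula for $\hmu_{k,n}$ and the choice $y=\mu_k$ in that for $s_{k,n}$ yield
\begin{equation}\label{eq:ms}
|\hmu_{k,n}-\mu_k|\le\frac{C\rho_k}{n}\Big(1+\Big|\sum_{i\le n}\varepsilon_{k,i}\Big|\Big),\qquad
s_{k,n}\le C\rho_k\Big(1+\frac1n\sum_{i\le n}\varepsilon_{k,i}^2\Big)^{1/2}.
\end{equation}
Since $\nu>1$ we have $\E\rho_k\le C$, and the moment bounds follow. At $n=0$ both quantities are constants. Tightness follows from $s_{k,n}^2\ge(2\beta'+S_{k,n})/(\lambda_++n)$ and the law of large numbers.
\end{proof}

We may thus construct the algorithm from variables $W_{k,n,t}$ with density $f_{\nu_n}$, independent of each other, of $\theta$ and of the rewards, by setting
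\[
Q_k(t)=\hmu_{k,n}+s_{k,n}W_{k,n,t}\qquad\text{for }n=n_k(t).
\]
We write $p_{k,n}(y)\coloneqq\bar F_{\nu_n}\big((y-\hmu_{k,n})/s_{k,n}\big)$ for the probability that such a sample exceeds $y$.

\section{Distributions and Bounds}\label{sec:dist}
In this section we bound the probability of small gaps and the size of the sampling errors. Let
\[
Y_k\coloneqq\max_{j\ne k}\mu_j,\qquad G_k\coloneqq|Y_k-\mu_k| .
\]
Then $Y_k$ is independent of arm $k$. For $k\ne A^*$ we have $G_k=\Delta_k$, while $G_{A^*}$ is the smallest positive gap.

\begin{lemma}\label{lem:prior}
\begin{enumerate}[(i)]
\item The density of $(\mu_k,\sigma_k)$ is at most $C(1+\sigma+|\mu|)^{-\nu-2}$. Hence $\Pr(\rho_k>y)\le Cy^{-\nu}$ for $y>0$, and $\E\max_k\rho_k^r\le C_rM^r$ for $0<r<\nu$.
\item For $y\ge1$, each of $\mu_k$ and $\sigma_k$ lies in $[y,2y]$ with probability at least $cy^{-\nu}$, and $\Pr(Y_k\le y)\le\exp(-cKy^{-\nu})$. Also $\Pr(M\le Y_k\le2M)\ge c$.
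\end{enumerate}
\end{lemma}

\begin{proof}
The density is proportional to $\sigma^{-\nu-2}\exp(-(2\beta^*+\lambda_k\mu^2)/(2\sigma^2))$, which gives the first claim. The tail bound follows by integration, and the moment bound follows from $\Pr(\max_k\rho_k>My)\le Cy^{-\nu}$. The marginal densities of $\mu_k$ and $\sigma_k$ are at least $cy^{-\nu-1}$ for $y\ge1$. This gives the lower bounds in (ii), and also $\Pr(Y_k\le y)\le(1-cy^{-\nu})^{K-1}$. Finally, the probability that one of the $\mu_j$, $j\neq k$, lies in $[M,2M]$ and the others lie below $M$ is at least $(K-1)(c/K)\max\{1/2,1-C/K\}^{K-2}\ge c$.
\end{proof}

The next bound is of order $M$ even though it sums over all $K$ arms. It is the source of the coefficient of $L^2$ in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:gap}
For every $x>0$,
\[
\sum_k\E\big[\rho_k\one\{G_k\le x\rho_k\}\big]\le CM(x+x^\nu).
\]
\end{lemma}

\begin{proof}
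We first show that for every real $y$,
\begin{equation}\label{eq:gapy}
\E\big[\rho_k\one\{|y-\mu_k|\le x\rho_k\}\big]\le C(x+x^\nu)(1+|y|)^{1-\nu}.
\end{equation}
Suppose that $x\le1/2$, and put $\rho'=1+\sigma_k+|y|$. On the event in question, $2\rho'/3\le\rho_k\le2\rho'$ and $|\mu_k-y|\le2x\rho'$. By Lemma~\ref{lem:prior}(i) the expectation is at most $Cx\int_0^\infty(1+\sigma+|y|)^{-\nu}d\sigma$, as required. If $x>1/2$, the event implies $\rho_k\ge z\coloneqq(1+|y|)/(1+x)$, and $\E[\rho_k\one\{\rho_k\ge z\}]\le Cz^{1-\nu}$. This proves \eqref{eq:gapy}.

By Lemma~\ref{lem:prior}(ii), $\Pr(1+|Y_k|\le M/z)\le\exp(-cz^\nu)$ for all $z>0$. Therefore $\E(1+|Y_k|)^{1-\nu}\le CM^{1-\nu}=CM/K$. Apply \eqref{eq:gapy} with $y=Y_k$ and sum over $k$.
\end{proof}

Whatever the actions are, the error of every sample of arm $k$ at level $n\ge1$ is at most
\[
w_{k,n}\coloneqq\max_{t\le T}\big|\hmu_{k,n}+s_{k,n}W_{k,n,t}-\mu_k\big| .
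\]

\begin{lemma}\label{lem:dev}
For both versions of TS we have $w_{k,n}\le\rho_k\xi_{k,n}$, where the sequences $(\xi_{k,n})_{n\ge1}$ are independent of $\theta$ and have the same law for all $k$. Moreover:
\begin{enumerate}[(i)]
\item If $\nu_n\ge2$, then $\E w_{k,n}\le CT^{1/\nu_n}$.
\item Let $1\le r\le q$ and $n\ge N$. Then $\E\xi_{k,n}^r\le C\sqrt K$ if $n<L$, and $\E\xi_{k,n}^r\le C(L/n)^{r/2}$ if $n\ge L$.
\item For every $\delta>0$,
\[
\sum_k\sum_{n=N}^T\E\big[w_{k,n}\one\{w_{k,n}\ge\delta G_k\}\big]\le C_\delta M\big(\sqrt KL+L^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta\coloneqq\max_{t\le T}|W_{k,n,t}|$. By \eqref{eq:ms} we may take
\[
\xi_{k,n}=\frac Cn\Big(1+\Big|\sum_{i\le n}\varepsilon_{k,i}\Big|\Big)+C\zeta\Big(1+\frac1n\sum_{i\le n}\varepsilon_{k,i}^2\Big)^{1/2},
\]
so that $\|\xi_{k,n}\|_r\le C(n^{-1/2}+\|\zeta\|_r)$ for $1\le r\le q$. Lemma~\ref{lem:student} gives $\Pr(\zeta>x)\le T(1+x^2)^{-\nu_n/2}$. In particular $\E\zeta\le2T^{1/\nu_n}$ for $\nu_n\ge2$, which proves (i).

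The same tail bound shows that $\frac n2\log(1+\zeta^2)$ is stochastically dominated by $L+U$, where $U$ is standard exponential. Since $e^y-1\le ye^y$, the variable $\zeta$ is dominated by $\sqrt{2(L+U)/n}\,e^{(L+U)/n}$. For $n\ge N\ge4q$ we obtain
\[
\|\xi_{k,n}\|_q\le C\sqrt{L/n}\,e^{L/n}.
\]
This proves (ii) for $n\ge L$. For $N\le n<L$ it gives $\E\xi_{k,n}^r\le Ce^{2qL/N}\le C\sqrt K$.

Finally, apply Lemma~\ref{lem:gap} with $x=\xi/\delta$, where $\xi$ has the common law of the $\xi_{k,n}$. The sum over $k$ in (iii) is then at most $C_\delta M\,\E[\xi^2+\xi^q]$. By (ii), the sum of these expectations over $N\le n\le T$ is at most $C\sqrt KL+C\sum_{n\le T}L/n$.
\end{proof}

\section{Regret Analysis}\label{sec:analysis}
We start with two lemmas on the threshold that a sample must exceed for its arm to be played. We then prove the Main Lemma, its counterpart for flat TS, and a lower bound for arbitrary policies. The two theorems are deduced at the end. In a sampling round we write
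\[
\tilde Y_k(t)\coloneqq\max_{j\ne k}Q_j(t),\qquad Q^*(t)\coloneqq\max_jQ_j(t)=Q_{A_t}(t).
\]

\subsection{Threshold Events}
The first lemma is a form of the waiting time argument of \citet{agrawal}.

\begin{lemma}\label{lem:wait}
Consider either version of TS, and condition on $\theta$ and on all rewards $X_{j,i}$. For a real $y$ put $p=p_{k,n}(y)$. The expected number of sampling rounds $t\le T$ with $n_k(t)=n$ and $Q^*(t)\le y$ is at most $(1-p)\min\{T,1/p\}$.
\end{lemma}

\begin{proof}
Let $z\le T$ be the expected number of sampling rounds with $n_k(t)=n$ and $\tilde Y_k(t)\le y$. In each of them, $Q_k(t)>y$ has conditional probability $p$ and causes arm $k$ to be played. The arm is played at most once at level $n$, so $pz\le1$. The quantity in the statement equals $(1-p)z$.
\end{proof}

The second lemma expresses $E_n$ through the threshold faced by the played arm. It also shows that this threshold is stochastically no larger than $Y_k$.

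\begin{lemma}\label{lem:threshold}
For exact TS and every nondecreasing $g\ge0$,
\begin{equation}\label{eq:assoc}
\E\sum_tg(\tilde Y_k(t))I_{k,n}(t)\le\E g(Y_k).
\end{equation}
Moreover,
\begin{equation}\label{eq:overshoot}
0\le E_n-\frac{\nu_n}{\nu_n-1}\,\E\sum_{k,t}\big(\tilde Y_k(t)-\hmu_{k,n}\big)_+I_{k,n}(t)\le CK .
\end{equation}
\end{lemma}

\begin{proof}
Write $\E_t$ for expectation given $H_t$. Under $\E_t$ the vectors $(Q_j(t))_j$ and $(\mu_j)_j$ are independent, identically distributed, and have independent coordinates. Suppose that $n_k(t)=n$. Since $g$ is nondecreasing and $p_{k,n}$ is decreasing, Chebyshev's association inequality gives
\[
\E_t\big[g(\tilde Y_k)\one\{A_t=k\}\big]=\E_t\big[g(\tilde Y_k)p_{k,n}(\tilde Y_k)\big]
\le\E_t\big[g(\tilde Y_k)\big]\,\E_t\big[p_{k,n}(\tilde Y_k)\big]=\E_t\big[g(Y_k)\one\{A_t=k\}\big].
\]
Summing over $t$ and using $\sum_tI_{k,n}(t)\le1$ proves \eqref{eq:assoc}.

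By the same conditional independence, $\mu_k$ may be replaced by $\hmu_{k,n}$ in the definition of $E_n$. Given $H_t$ and $\tilde Y_k(t)=y$, arm $k$ is played when $Q_k(t)>y$. By Lemma~\ref{lem:student}, the conditional mean of $Q_k(t)-\hmu_{k,n}$ on this event lies between $\frac{\nu_n}{\nu_n-1}(y-\hmu_{k,n})_+$ and $\frac{\nu_n}{\nu_n-1}((y-\hmu_{k,n})_++s_{k,n})$. Now \eqref{eq:overshoot} follows from $\E s_{k,n}\le C$.
\end{proof}

\subsection{Proof of the Main Lemma}
\begin{proof}
The first bound in \eqref{eq:ml2} follows from Lemma~\ref{lem:threshold} with $g(y)=y_+$, because $\E(Y_k)_+\le\E(\mu^*)_+\le\bmu+\E|\mu_1|$ and $\E|\hmu_{k,n}|\le C$. The second follows from $E_n\le\sum_k\E w_{k,n}$ and Lemma~\ref{lem:dev}(i).

Fix a sampling round $t$, write $A=A_t$, and put
\[
u\coloneqq Q_A(t)-\mu_A,\qquad v\coloneqq\mu_{A^*}-Q_{A^*}(t).
\]
Exchanging the vectors $Q(t)$ and $\mu$ preserves their joint law given $H_t$. It exchanges $A$ with $A^*$ and $u$ with $v$. As observed by \citet{russo}, it follows that $\E Q_A(t)=\E\mu^*$. Hence
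\[
\E\Delta_A=\E u=\E v .
\]
Summing over $t$ shows that the regret is $\sum_{n\ge0}E_n$. Since $E_n\ge0$, the lower bound in \eqref{eq:ml1} follows.

For the upper bound, note that on the event $\{A=A^*,\ n_A(t)\ge N\}$ we have $v=-u$. This event is invariant under the exchange, so it contributes zero to $\E u$. Next,
\[
u+v=\Delta_A+\big(Q_A(t)-Q_{A^*}(t)\big)\ge\Delta_A\ge0,
\]
and therefore $u\le u\one\{u\ge\delta\Delta_A\}+\delta(u+v)$. We use this on the event $\{A\ne A^*,\ n_A(t)\ge N\}$, where $\Delta_A=G_A$. Since $\E(u+v)=2\E\Delta_A$, we get
\[
(1-2\delta)\,\E\Delta_A\le\E\big[u\one\{n_A(t)<N\}\big]+\E\big[u\one\{n_A(t)\ge N,\ u\ge\delta G_A\}\big].
\]
Now sum over $t$. The first terms add up to $\sum_{n<N}E_n$. Each arm is played at most once at each level, so the second terms add up to at most the sum in Lemma~\ref{lem:dev}(iii). This proves \eqref{eq:ml1}.

This proof and that of Lemma~\ref{lem:threshold} only use that the Q-values in each sampling round come from the true posterior. They are therefore unaffected by initial forced plays.
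\end{proof}

\subsection{The Flat Initialization}
Flat TS does not sample from the true posterior, so we have to bound underestimates of the optimal arm directly.

\begin{lemma}\label{lem:flat}
If $\nu>2$, then for every integer $2\le j\le N$,
\[
\Reg_\fl(T)\le jK\bmu+CK(N-j)T^{1/j}+CM\big((\sqrt K+M^2)L+L^2\big).
\]
\end{lemma}

\begin{proof}
Since $\E\Delta_k=\bmu$, the plays at levels below $j$ cost at most $jK\bmu$. A play of arm $k$ at a level $n\ge j$ with $Q_k(t)-\mu_k\ge\Delta_k/2$ costs at most $2w_{k,n}\one\{w_{k,n}\ge G_k/2\}$. By Lemma~\ref{lem:dev}(i) and (iii), these plays cost at most $CK(N-j)T^{1/j}+CM(\sqrt KL+L^2)$ in total.

Every remaining suboptimal play occurs in a sampling round with $Q^*(t)<\mu^*-\Delta_{A_t}/2$. Put $G\coloneqq G_{A^*}$, $\sigma\coloneqq\sigma_{A^*}$ and $D\coloneqq\max_k\Delta_k$. In such a round
\[
\Delta_{A_t}\le4\int_{G/4}^D\one\{Q^*(t)\le\mu^*-x\}\,dx,
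\]
because the integrand equals one on $[\Delta_{A_t}/4,\Delta_{A_t}/2]$. Apply Lemma~\ref{lem:wait} to the optimal arm. With $p=p_{A^*,n}(\mu^*-x)$, the remaining plays cost at most
\begin{equation}\label{eq:under}
4\sum_{n=1}^T\E\int_{G/4}^D\Big(2(1-p)+\min\{T,1/p\}\one\{p<1/2\}\Big)dx .
\end{equation}
Here $1-p$ is at most the conditional probability that $w_{A^*,n}\ge x$. Its integral therefore has expectation at most
\[
\E\min\big\{D,\ w_{A^*,n}\one\{w_{A^*,n}\ge G/4\}\big\}.
\]
We use $\E D\le CM$ for $n<N$ and Lemma~\ref{lem:dev}(iii) for $n\ge N$. As $N\le CL$, the first part of \eqref{eq:under} is at most $CM(\sqrt KL+L^2)$.

For the second part, condition on $\theta$. Then $p=\bar F_n\big(Z'/\sqrt{2/\sigma^2+S}\big)$, where
\[
Z'=\sqrt n\,(\mu^*-x-\hmu_{A^*,n})/\sigma\sim\mathcal N(-\sqrt n\,x/\sigma,1)
\]
and $S\sim\chi^2_{n-1}$ are independent. The event $p<1/2$ is the event $Z'>0$. On the positive axis the density of $Z'$ is at most $e^{-nx^2/(2\sigma^2)}$ times the standard normal density. By Lemma~\ref{lem:inverse},
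\[
\E\big[\min\{T,1/p\}\one\{p<1/2\}\mid\theta\big]\le Ce^{-nx^2/(2\sigma^2)}\cdot
\begin{cases}n(1+\sigma),&n<L+2,\\ L,&n\ge L+2.\end{cases}
\]
With an independent $Z\sim\mathcal N(0,1)$ we have
\[
\int_{G/4}^\infty e^{-nx^2/(2\sigma^2)}dx=\sigma\sqrt{2\pi/n}\,\Pr\big(G\le4\sigma Z/\sqrt n\mid\theta\big).
\]
Since $\nu>2$, the levels $n<L+2$ contribute at most
\[
CL^{3/2}\,\E\max_k\rho_k^2\le CM^2L^{3/2}\le CM(M^2L+L^2).
\]
By Lemma~\ref{lem:gap}, each level $n\ge L+2$ contributes at most
\[
\frac{CL}{\sqrt n}\sum_k\E\big[\rho_k\one\{G_k\le4\rho_k|Z|/\sqrt n\}\big]\le\frac{CML}n ,
\]
and these terms sum to at most $CML^2$.
\end{proof}

\subsection{A Lower Bound for Every Policy}
As in \citet{lai}, we compare each arm with the best of the others. At every level a policy must either pay for one more play or risk abandoning the optimal arm. In all lower bounds on $\Reg_\opt$, the symbols $\hmu_{k,n}$ and $s_{k,n}$ refer to the true posterior, and
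\[
x_{k,n}\coloneqq(Y_k-\hmu_{k,n})/s_{k,n}.
\]

\begin{lemma}\label{lem:lower}
For every $\eta>0$ and every integer $1\le j\le T$,
\[
(1+\eta)\Reg_\opt(T)\ge\sum_k\sum_{n<j}\E\Big[(Y_k-\hmu_{k,n})_+\min\Big\{1,\ \frac{c\eta T}{j^3(1+x_{k,n}^2)^{(\nu+n)/2}}\Big\}\Big].
\]
\end{lemma}

\begin{proof}
Fix a policy and let $n_k\coloneqq n_k(T+1)$. Since $\Delta_k=(Y_k-\mu_k)_+$,
\[
\Reg(T)\ge\sum_k\sum_{n<j}\E\big[\one\{n_k>n\}(Y_k-\mu_k)_+\big].
\]
If $k$ is optimal, each play of another arm costs at least $\mu_k-Y_k$. Also $T-n_k\ge(T/j)(j-n_k)_+$. Hence
\[
\Reg(T)\ge\frac Tj\sum_k\sum_{n<j}\E\big[\one\{n_k\le n\}(\mu_k-Y_k)_+\big].
\]
Let $\mathcal G$ be generated by the randomization of the policy, the parameters and rewards of all arms other than $k$, and $X_{k,1},\dots,X_{k,n}$. Both $Y_k$ and the event $\{n_k\le n\}$ are $\mathcal G$-measurable, and the law of $\mu_k$ given $\mathcal G$ is the posterior at level $n$. By Jensen's inequality and Lemma~\ref{lem:student},
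\begin{align*}
\E[(Y_k-\mu_k)_+\mid\mathcal G]&\ge(Y_k-\hmu_{k,n})_+,\\
\E[(\mu_k-Y_k)_+\mid\mathcal G]&\ge cj^{-2}(Y_k-\hmu_{k,n})_+(1+x_{k,n}^2)^{-(\nu+n)/2},
\end{align*}
where we used $\nu+n\le\nu j$. Add $\eta$ times the second regret bound to the first, and bound each pair of terms below by the smaller of its two possible values.
\end{proof}

\subsection{Proof of the Main Result}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} By Lemma~\ref{lem:prior}(i), $\bmu\le CM$ and every policy has regret at most $CMT$. Also $N\le CL/\log K$ and $\sqrt K\le CK/\log K$. The Main Lemma with $\delta=1/4$ now gives the bound for exact TS. For flat TS we use Lemma~\ref{lem:flat} with $j=N$, noting that $M^2\le CK/\log K$ when $\nu>2$.

\emph{Lower bound from ordinary arms.} The law of $(\hmu_{k,n},s_{k,n})$ is invariant under a change of sign of $\hmu_{k,n}$. By Lemma~\ref{lem:q} there is thus a constant $C$ such that the event $\{-C\le\hmu_{k,n}\le0,\ s_{k,n}\ge1/C\}$ has probability at least $1/4$. Independently, $M\le Y_k\le2M$ with probability at least $c$. When both events occur, $Y_k-\hmu_{k,n}\ge M$ and $(1+x_{k,n}^2)^{1/2}\le C'M$ for a constant $C'\geq 1$. Lemma~\ref{lem:lower} with $\eta=1$ gives
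\[
\Reg_\opt(T)\ge cjKM\min\Big\{1,\ \frac T{j^3(C'M)^{\nu+j-1}}\Big\}.
\]
For $j=1$ this is at least $cM\min\{K,T\}$, which proves the theorem for $T\le K$.

Now let $T>K$, so that $L\le2\log T$. Choose a constant $C''\ge2$ with $j^3(C'M)^{\nu+j-1}\le K^{C''j}$ for all $j\ge1$ and $K\ge2$. Take $j=\lfloor\log T/(C''\log K)\rfloor$ if $T\ge K^{C''}$, and $j=1$ otherwise. In both cases $\Reg_\opt(T)\ge cMKL/\log K$.

\emph{Lower bound from nearly optimal arms.} It remains to show that $\Reg_\opt(T)\ge cM\log^2T$. Since $\Reg_\opt(T)\ge cM$, we may assume that $T$ exceeds a large constant. Put $j=\lfloor T^{1/6}\rfloor$. For $\log T\le n<j$ let $h=(M/6)\sqrt{\log T/n}$, and consider the event
\[
Y_k,\sigma_k\in[M,2M],\qquad S_{k,n}\ge n\sigma_k^2/2,\qquad h\le Y_k-\hmu_{k,n}\le2h .
\]
Given $\sigma_k$, the variable $\hmu_{k,n}$ is centered normal with variance $n\sigma_k^2/(\lambda_k(\lambda_k+n))$ and is independent of $S_{k,n}$. For $\sigma_k\in[M,2M]$ its density on $[0,2M]$ is at least $c/M$. By Lemma~\ref{lem:prior}(ii), the event has probability at least $ch/(KM)$.

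Since $n\ge\max\{\lambda_+,\nu\}$, on this event we have $s_{k,n}\ge M/2$ and $0\le x_{k,n}\le\frac23\sqrt{\log T/n}$. Thus
\[
(1+x_{k,n}^2)^{(\nu+n)/2}\le e^{nx_{k,n}^2}\le T^{4/9}\le T/j^3 .
\]
The term $(k,n)$ in Lemma~\ref{lem:lower} with $\eta=1$ is therefore at least $ch^2/(KM)\ge cM\log T/(Kn)$. Summing over $k$ and over $\log T\le n<j$ gives $cM\log^2T$.
\end{proof}

\subsection{Proof of the Leading Constants}
We now work under the assumptions of Theorem~\ref{thm:sharp}. The means are iid, and $\Pr(\mu_k>y)\sim(b/y)^\nu$ with $b\coloneqq\sqrt{2\beta^*/\lambda}\,(b_\nu/\nu)^{1/\nu}$. For $u>0$, the maximum of $(u+o(1))K$ of them, divided by $bM$, therefore converges in law to a variable $Z_u$ with $\Pr(Z_u\le x)=\exp(-ux^{-\nu})$, $x>0$. These normalized maxima are uniformly integrable by Lemma~\ref{lem:prior}(i). In particular,
\begin{equation}\label{eq:frechet}
\bmu\sim b\,\Gamma(1-1/\nu)\,M .
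\end{equation}

In the next three lemmas $\gamma<\infty$, so $N$ is bounded and $L=\mathcal O(\log K)$. We fix $0<\eta_0<\min\{1/\nu,\gamma-1\}$ and put $T_0\coloneqq\lceil K^{1+\eta_0}\rceil$. Let $w^0_{k,n}$ be defined as $w_{k,n}$ with $T_0$ in place of $T$. For exact TS, Lemma~\ref{lem:dev}(i) and $\eta_0<1/\nu$ give
\begin{equation}\label{eq:w0}
\E w^0_{k,n}\le CT_0^{1/(\nu+1)}=o(M/\log K)\qquad(n\ge1).
\end{equation}
An event holds \emph{with high probability} (whp) if its probability tends to one. We use $o_P$ and $\mathcal O_P$ for orders in probability.

\begin{lemma}\label{lem:reach}
The following hold for exact TS, and for flat TS if $\nu>2$.
\begin{enumerate}[(i)]
\item Whp the optimal arm has level at least $K$ in all rounds $t\in[T_0/2,T]$. The maximum of $|Q_{A^*}(t)-\mu^*|$ over these rounds is $o_P(M)$.
\item All but $o_P(K)$ arms are played by time $T_0$. If $n$ is fixed and $\nu_n<\nu\gamma$, then all but $o_P(K)$ arms are played more than $n$ times by time $T$.
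\end{enumerate}
\end{lemma}

\begin{proof}
For $\epsilon>0$, Lemma~\ref{lem:gap} gives
\[
\Pr\Big(\mu^*\ge\epsilon M,\ G_{A^*}\le\frac M{\log K}\Big)\le\frac1{\epsilon M}\sum_k\E\Big[\rho_k\one\Big\{G_k\le\frac{\rho_k}{\epsilon\log K}\Big\}\Big]\to0 .
\]
Since $\mu^*/M$ has a positive limit in law, $G_{A^*}>M/\log K$ whp. The regret is $\mathcal O(KM)$ by Theorem~\ref{thm:main}. By Markov's inequality, whp there are at most $K\log^2K=o(T_0)$ suboptimal plays. This proves the first claim in (i). Since $q>2$, Lemma~\ref{lem:dev}(ii) gives $\sum_{n\ge K}\E\xi_{A^*,n}^q\to0$. Together with $\rho_{A^*}=\mathcal O_P(M)$, this proves the second claim.

Put $y=M\log K$ and let $T'\in\{T_0,T\}$. By the above, whp at least $T'/3$ sampling rounds $t\le T'$ have $Q^*(t)=Q_{A^*}(t)\le y$. On the other hand, by Lemmas~\ref{lem:q} and~\ref{lem:student} we have $1/p_{k,i}(y)=\mathcal O_P(y^{\nu_i})$ for fixed $i$, uniformly in $k$. So by Lemma~\ref{lem:wait} there are only $\mathcal O_P(y^{\nu_n})$ sampling rounds with $n_k(t)\le n$ and $Q^*(t)\le y$. If $y^{\nu_n}=o(T')$, it follows that $\Pr(n_k(T'+1)\le n)\to0$ uniformly in $k$. This condition holds for $n=0$ and $T'=T_0$, and also for $\nu_n<\nu\gamma$ and $T'=T$.
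\end{proof}

At positive levels almost all plays occur after the optimal arm has been found. This makes the first upper bound in \eqref{eq:ml2} sharp.

\begin{lemma}\label{lem:leveln}
For exact TS and fixed $n\ge1$ with $\nu+n<\nu\gamma$, we have $E_n\sim\frac{\nu+n}{\nu+n-1}K\bmu$.
\end{lemma}

\begin{proof}
Each $Q^*(t)$ has the law of $\mu^*$. By Lemma~\ref{lem:prior}(ii), the probability that $Q^*(t)\le M/\log K$ for some $t\le T_0$ is at most $T_0\exp(-c\log^\nu K)\to0$. Outside this event, a play of arm $k$ at level $n$ by time $T_0$ requires $|\mu_k|+w_{k,n}^0>M/\log K$. By \eqref{eq:w0} there are only $o_P(K)$ such arms.

Lemma~\ref{lem:reach}(ii) then shows that $K-o_P(K)$ plays at level $n$ occur in $(T_0,T]$. By Lemma~\ref{lem:reach}(i), whp none of them is a play of $A^*$, so in all of them $\tilde Y_{A_t}(t)\ge Q_{A^*}(t)\ge\mu^*-o_P(M)$. Since $\sum_k|\hmu_{k,n}|=\mathcal O_P(K)$, we obtain
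\[
\frac1{KM}\sum_{k,t}\big(\tilde Y_k(t)-\hmu_{k,n}\big)_+I_{k,n}(t)\ge\frac{\mu^*}M-o_P(1).
\]
The left side is nonnegative. By Fatou's lemma and \eqref{eq:frechet}, its mean is at least $(1-o(1))\bmu/M$. The claim follows from \eqref{eq:overshoot} and \eqref{eq:ml2}.
\end{proof}

Level zero is different, because the best known arm improves while new arms are being tried.

\begin{lemma}\label{lem:level0}
For exact TS we have $E_0\sim\omega_\nu K\bmu$.
\end{lemma}

\begin{proof}
Among the arms played before round $t$, let $B(t)$ be the largest mean and $\tilde B(t)$ the largest Q-value, with $\max\emptyset=-\infty$.

\emph{Step 1.} We show that for each $\epsilon>0$,
\begin{equation}\label{eq:track}
\sum_{t\le T_0}\Pr\big(|\tilde B(t)_+-B(t)_+|>\epsilon M\big)=o(K).
\end{equation}
Given $H_t$, the two maxima are exchangeable. It is thus enough to treat the event $\tilde B(t)_+>B(t)_++\epsilon M$. On this event $\tilde B(t)>\epsilon M$, and the arm $k$ attaining $\tilde B(t)$ has $Q_k(t)-\mu_k>\epsilon M$. The Q-values of the unplayed arms are fresh draws from the prior. They all lie below $\epsilon M$ with conditional probability at least $\Pr(\mu^*\le\epsilon M)\ge c_\epsilon$, and then arm $k$ is played. Each arm is played at most once at each level, so the left side of \eqref{eq:track} is at most
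\[
C_\epsilon\sum_k\sum_{n=1}^{T_0}\Pr(w^0_{k,n}>\epsilon M).
\]
We apply Lemma~\ref{lem:dev} with horizon $T_0$. The boundedly many levels below the corresponding $N$ contribute $o(K)$ by \eqref{eq:w0}. At the other levels, Lemma~\ref{lem:prior}(i) gives $\Pr(\rho_k\xi_{k,n}>\epsilon M)\le C_\epsilon\E\xi_{k,n}^\nu/K$. By Lemma~\ref{lem:dev}(ii) they contribute at most $C_\epsilon(\sqrt K\log K+\sqrt{T_0\log K})=o(K)$.

\emph{Step 2.} For $0\le j<K$ let $t_j$ be the round in which the $(j+1)$st distinct arm is first played. Let $V_j$ be the maximum of $K-j$ independent prior means, and put $\phi_j(x)\coloneqq\E[V_j\mid V_j>x]\ge0$. When $j$ arms have been played, the largest Q-value of the other arms has the law of $V_j$. A new arm is played exactly when this value exceeds $\tilde B(t)$, and the mean of that arm has conditional expectation zero. Hence, for an independent uniform $J\in\{0,\dots,K-1\}$,
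\begin{equation}\label{eq:E0}
E_0/K=\E\big[\phi_J(\tilde B(t_J))\one\{t_J\le T\}\big].
\end{equation}

List the arms in order of first play, and append the unplayed arms in order of index. The means in this list are iid from the prior, since each arm is selected without any information about the arms not yet listed. By Lemma~\ref{lem:reach}(ii), $t_J\le T_0$ whp, and then $B(t_J)$ is the maximum of the first $J$ means in the list. By \eqref{eq:track}, $\tilde B(t_J)_+-B(t_J)_+=o_P(M)$. Consequently
\[
\big(1-J/K,\ \tilde B(t_J)/(bM)\big)
\]
converges in law to a pair whose first coordinate $u$ is uniform on $(0,1)$ and whose second has the conditional law of $Z_{1-u}$. Moreover, if $1-j/K\to u>0$ and $x_K\to x>0$, then
\[
\phi_j(bMx_K)/(bM)\to\E[Z_u\mid Z_u>x].
\]
By the extended continuous mapping theorem, the integrand of \eqref{eq:E0}, divided by $bM$, converges in law to this function of the limiting pair.

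\emph{Step 3.} We check uniform integrability and compute the limit. For $y\ge M$ we have $\Pr(V_j>y)\asymp(K-j)y^{-\nu}$. Thus $\phi_j(x)\le Cx$ for $x\ge M$, and $\phi_j(x)\le C(M+x_+)$ for all $x$ by monotonicity. Also $\tilde B(t_j)\le\tilde Y_{A_{t_j}}(t_j)$. For $1<r<\nu$, inequality \eqref{eq:assoc} with $g(y)=y_+^r$ therefore gives
\[
\E\big[\tilde B(t_J)_+^r\one\{t_J\le T\}\big]\le\frac1K\sum_k\E(Y_k)_+^r\le C_rM^r .
\]
So the expectations converge as well. The variables $Z_u^{-\nu}$ and $Z_{1-u}^{-\nu}$ are exponential with rates $u$ and $1-u$, and hence
\[
\frac{E_0}{KbM}\to\int_0^1\int_0^\infty y^{-1/\nu}ue^{-uy}\int_y^\infty\frac{(1-u)e^{-(1-u)z}}{1-e^{-uz}}\,dz\,dy\,du .
\]
Expand $1/(1-e^{-uz})=\sum_{i\ge0}e^{-iuz}$. The integral of the $i$th term over $z$ and $y$ equals
\[
\frac{u(1-u)}{1+(i-1)u}\,\Gamma(1-1/\nu)\,(1+iu)^{1/\nu-1}.
\]
By \eqref{eq:omega} the limit is $\Gamma(1-1/\nu)\,\omega_\nu$, and \eqref{eq:frechet} finishes the proof.
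\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\ell\coloneqq\nu\log T/\log K$, so that $T=M^\ell$ and $N=\mathcal O(\ell)$. In all cases of the theorem, the last term in \eqref{eq:ml1} is $o(\ell KM)$. If $\nu>2$, so is the last term in Lemma~\ref{lem:flat}.

\emph{The optimal regret from below.} Fix a small $\epsilon>0$, and let $j$ be the number of integers $n\ge0$ with $\nu+n\le(1-\epsilon)\ell$. By Lemmas~\ref{lem:q} and~\ref{lem:prior}, the event $(1+x_{k,n}^2)^{1/2}\le M^{1+\epsilon}$ holds whp, uniformly in $k$ and $n$. On this event, $(1+x_{k,n}^2)^{(\nu+n)/2}\le T^{1-\epsilon^2}$ for $n<j$. Since $j\le\ell=\mathcal O(\log T)$, the minimum in Lemma~\ref{lem:lower} with $\eta=\epsilon$ then equals one for large $K$. The variables $Y_k/M$ are uniformly integrable, $\E Y_k\sim\bmu$, and $\E|\hmu_{k,n}|\le C$. Therefore
\begin{equation}\label{eq:optlower}
(1+\epsilon)\Reg_\opt(T)\ge(1-o(1))\,jK\bmu .
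\end{equation}

\emph{Part (i).} We have $\nu+m-1<\nu\gamma<\nu+m$. So $j=m$ in \eqref{eq:optlower} for small $\epsilon$ and large $K$. Also $E_n=o(KM)$ for $m\le n<N$, by \eqref{eq:ml2}. If each arm is first played $m$ times, these plays cost $mK\bmu$, and by the Main Lemma the remaining rounds cost $o(KM)$. Letting $\epsilon\to0$ proves the claims about this policy and about $\Reg_\opt$. For exact TS, insert Lemmas~\ref{lem:leveln} and~\ref{lem:level0} into \eqref{eq:ml1}, let $K\to\infty$, and then let $\delta\to0$.

\emph{Part (ii).} Now put $j=\lceil\nu\gamma\rceil$. Then $T^{1/j}=o(M)$, and Lemma~\ref{lem:flat} gives the upper bound. By Lemma~\ref{lem:reach}(ii) with $n=j-1$, all but $o_P(K)$ arms are played at least $j$ times. Hence
\[
\sum_{t\le T}\Delta_{A_t}\ge j\big(K-o_P(K)\big)\mu^*-j\sum_k|\mu_k|=jK\mu^*-o_P(KM),
\]
and Fatou's lemma gives the matching lower bound.

\emph{Part (iii).} In \eqref{eq:optlower} we have $j\sim(1-\epsilon)\ell$. For the upper bounds take instead $j=\lceil(1+\epsilon)\ell\rceil\le N$, so that $T^{1/j}=o(M)$. Lemma~\ref{lem:flat} gives $\Reg_\fl(T)\le(1+\epsilon+o(1))\ell K\bmu$ if $\nu>2$. For exact TS, \eqref{eq:ml2} gives
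\[
\sum_{n<j}E_n\le(j+C\log j)K(\bmu+C),\qquad \sum_{j\le n<N}E_n=o(\ell KM).
\]
Insert these bounds into \eqref{eq:ml1}, let $K\to\infty$, and then let $\epsilon,\delta\to0$.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have determined the Bayesian regret of normal-gamma linear bandits up to constants that depend on neither $K$ nor $T$, and shown that exact TS attains it whenever it is finite. For $T\ge K$ the regret has two sources. Ruling out the ordinary arms takes on the order of $\log T/\log K$ plays of each, while separating the few best arms costs $M\log^2T$. The first source dominates until $\log T$ is of order $K/\log K$. With many arms, the classical rate $\log^2T$ therefore only takes over at horizons that are almost exponential in $K$.

Some questions remain. Theorem~\ref{thm:sharp} does not describe the transitions between consecutive steps, and it gives no constant once $\log T$ is of order $K/\log K$ or larger. We have not treated flat TS for $1/2<\alpha^*\le1$. Finally, our arguments use the independence of the arms, and a parameter vector shared between arms would need a different analysis.

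\appendix
\section{Additional Facts and Inequalities}
Tail estimates of the following kind are standard. Versions of them are used by \citet{honda} and \citet{ll}.

\begin{lemma}\label{lem:student}
Let $W$ have density $f_\kappa$, $\kappa\ge1$. Then $\Pr(|W|>x)\le(1+x^2)^{-\kappa/2}$ for $x\ge0$, and $\bar F_\kappa(x)\ge(b_\kappa/\kappa)(1+x^2)^{-\kappa/2}$ for all real $x$. If $\kappa>1$, then for all real $x$,
\[
\frac\kappa{\kappa-1}x_+\le\E[W\mid W>x]\le\frac\kappa{\kappa-1}(x_++1),\qquad
\E(W-x)_+\ge\frac{b_\kappa\,x_+}{\kappa(\kappa-1)}(1+x^2)^{-\kappa/2}.
\]
\end{lemma}

\begin{proof}
Let $x\ge0$. Writing $W=Z/\sqrt V$, we have $\Pr(|W|>x)\le\E e^{-x^2V/2}=(1+x^2)^{-\kappa/2}$. Direct integration gives
\[
\psi(x)\coloneqq\int_x^\infty\frac{y f_\kappa(y)}{\sqrt{1+y^2}}\,dy=\frac{b_\kappa}\kappa(1+x^2)^{-\kappa/2},\qquad
\int_x^\infty yf_\kappa(y)\,dy=\frac\kappa{\kappa-1}\sqrt{1+x^2}\,\psi(x).
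\]
Since $\frac{x}{\sqrt{1+x^2}}\bar F_\kappa(x)\le\psi(x)\le\bar F_\kappa(x)$, we obtain the lower tail bound and both bounds on the conditional mean. The last inequality follows from $\E(W-x)_+=\bar F_\kappa(x)(\E[W\mid W>x]-x)$. For $x<0$, use $\bar F_\kappa(x)\ge\bar F_\kappa(|x|)$ and $0\le\E[W\mid W>x]\le\E[W\mid W>0]$.
\end{proof}

The final lemma bounds the waiting time of an underestimated arm under flat TS. Related expectations are analyzed by \citet{honda} for noninformative priors.

\begin{lemma}\label{lem:inverse}
Let $n\ge1$ and $h>0$. Let $Z\sim\mathcal N(0,1)$ and $S\sim\chi^2_{n-1}$ be independent, with $S=0$ if $n=1$. Then
\[
\Psi\coloneqq\E\min\Big\{T,\ 1/\bar F_n\big(Z/\sqrt{h+S}\big)\Big\}\le Cn(1+h^{-1/2}).
\]
If $n\ge2+\log T$, then also $\Psi\le C(1+\log T)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:student}, $\Psi\le C\sqrt n\,\E(1+Z^2/(h+S))^{n/2}$. Put $R=Z^2+S$. For $n\ge2$, the ratio $U=Z/\sqrt S$ has density $f_{n-1}$ and is independent of $R$, and
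\[
1+\frac{Z^2}{h+S}=\frac{1+U^2}{1+hU^2/(h+R)} .
\]
Therefore
\[
\E\Big[\Big(1+\frac{Z^2}{h+S}\Big)^{n/2}\,\Big|\,R\Big]=\int_{\mathbb R}f_{n-1}\Big(u\sqrt{h/(h+R)}\Big)\,du=\sqrt{1+R/h}.
\]
For $n=1$ the two outer expressions are trivially equal. Since $\E R=n$, Jensen's inequality gives the first bound.

Now let $n\ge2+\log T$. The event $U\le0$ contributes at most $2$ to $\Psi$. The event $U>3$ contributes at most $T\cdot10^{-(n-1)/2}\le1$, by Lemma~\ref{lem:student}. If $0<U\le3$, then $\bar F_n(Z/\sqrt{h+S})\ge\bar F_n(U)$. Since $f_{n-1}\le Cf_n$ on $[0,3]$, this event contributes at most
\[
C\int_{\mathbb R}\min\{T,1/\bar F_n(u)\}f_n(u)\,du=C\int_0^1\min\{T,1/p\}\,dp=C(1+\log T).\qedhere
\]
\end{proof}

\end{document}
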